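\documentclass[a4paper]{amsart}
\usepackage{mathtools,amssymb,enumitem,hyperref}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\cA{\mathcal{A}}
\newcommand\cH{\mathcal{H}}
\newcommand\cK{\mathcal{K}}
\newcommand\cM{\mathcal{M}}
\newcommand\cN{\mathcal{N}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cR{\mathcal{R}}
\newcommand\cT{\mathcal{T}}
\newcommand\cX{\mathcal{X}}
\newcommand\Uad{U_{\mathrm{ad}}}
\newcommand\dist{\operatorname{dist}}
\newcommand\supp{\operatorname{supp}}
\renewcommand\d{\mathop{}\!\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[Fine structure of optimal laser paths]{Sharp asymptotics and fine structure of optimal laser paths for additive manufacturing}
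\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In powder bed fusion, a laser spot is steered over a layer of powder so as to reach prescribed temperatures with small thermal gradients. For the optimal control model studied by Hmede, Paquet and Wachsmuth, the existence of optimal paths and local optimality conditions are known. We describe the globally optimal paths when the weight $\lambda$ of the speed penalty tends to zero. Without any nondegeneracy assumption, the optimal cost is $m_0+\Lambda\lambda^{1/6}+o(\lambda^{1/6})$, where $m_0$ is the value of a convex relaxed problem. The constant $\Lambda$ is given by a cell problem, whose minimizers describe the optimal paths on the time scale $\lambda^{1/3}$. It is positive exactly when the laser has to hop between different components of a set determined by the adjoint state. We prove that this happens for all narrow beams on axisymmetric solid parts and for all small polygonal parts. For two spots, the optimal paths are asymptotically periodic with an explicit period. On a circular wall the exponent is $1/5$ instead, and uniform rotation is asymptotically optimal.
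\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Powder bed fusion builds a part one layer at a time: a laser spot travels over the powder and melts the cross-section of the part. The temperature gradients created along the way leave residual stresses, and they depend on the path of the spot. One would therefore like to know which scanning strategy is the best one.

We study this question for the model of \cite{HPW}, which is related to that of \cite{ANP}. Let $\Omega\subset\R^3$ be a bounded Lipschitz domain whose boundary $\Gamma$ is covered by the closures of disjoint relatively open sets $\Gamma_1,\Gamma_2,\Gamma_3$. The irradiated face $\Gamma_1$ lies in the plane $\{x_3=0\}\equiv\R^2$, with $\Omega$ below it, and the cross-section is a compact set $\Gamma_S\subset\Gamma_1$. A spot centered at $z$ delivers the flux
\[
g_z(x)=\frac{2\alpha P}{\pi R^2}\exp\Big(-\frac{2|x-z|^2}{R^2}\Big),\qquad x\in\Gamma_1 .
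\]
The problem is to minimize
\begin{equation}\label{cost}
\begin{aligned}
J_\lambda(\gamma,\tau)&=\frac{\lambda_Q}{2r}\int_{\frac{\tau-r}{2}}^{\frac{\tau+r}{2}}\!\int_\Omega|y-y_Q|^2\d x\d t
+\frac{\lambda_\Omega}{2r}\int_{\tau-r}^{\tau}\int_\Omega|y-y_\Omega|^2\d x\d t\\
&\qquad+\frac12\int_0^T\!\!\int_\Omega|\nabla y|^2\d x\d t+\beta_T\tau+\frac\lambda2\int_0^T|\dot\gamma|^2\d t
\end{aligned}
\end{equation}
under the following constraints:
\begin{itemize}
\item the temperature $y$ solves, with $Q=\Omega\times(0,T)$,
\begin{equation}\label{state}
\begin{cases}
\partial_ty-\Delta y=0&\text{in }Q,\\
\partial_ny+hy=\one_{\Gamma_1}g_{\gamma(t)}+\one_{\Gamma_3}hy_B&\text{on }\Gamma\times(0,T),\\
y(\cdot,0)=y_0&\text{in }\Omega;
\end{cases}
\end{equation}
\item the treatment time $\tau$ lies in $[3r,T]$, and the path lies in
\[
\Uad=\{\gamma\in H^1(0,T;\R^2);\ \gamma([0,T])\subset\Gamma_S\}.
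\]
\end{itemize}
We have chosen units in which the conductivity and the volumetric heat capacity equal one, and we write $\lambda$ for the weight $\lambda_\gamma$ of \cite{HPW}. The optimal value is denoted by $m(\lambda)$.

Hmede, Paquet and Wachsmuth \cite{HPW} prove that minimizers exist and, for smooth $\Gamma_S$, obtain $H^2$-regularity and no-gap second-order conditions for local minimizers. Paths for related models have been optimized numerically, see \cite{BAT,YBAL,Dap}. These results do not say what a globally optimal path looks like, and we know of no theorem that does.

Our purpose is to answer this question for $\lambda\to0$, that is, when the path is dictated by the thermal objective. We show that
\begin{equation}\label{law}
m(\lambda)=m_0+\Lambda\lambda^{1/6}+o(\lambda^{1/6})
\end{equation}
for all data, and we identify $\Lambda$ and the fine structure of the minimizers (Theorem~\ref{main}). Here $m_0$ is the value of a relaxed problem in which the beam may be split. The relaxed optimal beam at time $t$ is carried by the set $Z_t$ on which a certain real analytic function is minimal. The constant $\Lambda$ is positive exactly when this beam charges several components of $Z_t$ for a set of times of positive measure. The laser then hops between these components on the time scale $\lambda^{1/3}$, much as in the spot melting strategies of electron beam machines.

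The exponent has a simple explanation. A hop costs about $\lambda^{1/2}$. A flux oscillating with period $\eps$ creates a gradient of order one in a boundary layer of thickness $\eps^{1/2}$. The sum $\lambda^{1/2}/\eps+\eps^{1/2}$ is smallest for $\eps\sim\lambda^{1/3}$.

Several ideas come from earlier work. Relaxed controls are classical \cite{War}, and so is the replacement of a fast source by a distributed one \cite{BP}. Convergence rates for the total variation regularization of chattering controls of ordinary differential equations are given in \cite{CGPT}. The closest results concern one-dimensional microstructures. M\"uller \cite{Mu} showed that a singular perturbation selects periodic oscillations, Alberti and M\"uller \cite{AM} introduced the Young measures on patterns that we use, and Giuliani, Lebowitz and Lieb \cite{GLL} proved periodicity for two phases with integrable reflection positive interactions. The cost of a hop is the usual geodesic distance of phase transition theory \cite{Bal}.

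In these works the phases and the transition cost are part of the data. Here both are produced by the adjoint state. The set $Z_t$ may contain curves or have infinitely many components, and its dependence on $t$ is only known to be measurable. Moreover, the basic estimate for the variation of the adjoint state over one period is of order $\lambda^{1/6}$, the size of the term to be computed.

Section~\ref{sec:prelim} introduces the relaxed problem, and section~\ref{sec:reg} proves the time regularity that overcomes the last difficulty. Section~\ref{sec:cell} defines the cell problem and solves it for two spots. Matching lower and upper bounds are proved in section~\ref{sec:bounds}. In section~\ref{sec:main} we deduce \eqref{law}, as well as a law with exponent $1/5$ for a laser that sweeps a circle. In section~\ref{sec:occ} we show that hopping does occur for natural classes of data. The appendix lists the questions that remain open.

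\section{\textbf{Problem setting and preliminaries}}\label{sec:prelim}

\subsection{\textbf{Standing assumptions and notation}}
The constants $\alpha,P,R,h,\lambda_Q,\lambda_\Omega$ are positive, $\beta_T\ge0$ and $0<r<T/3$. As in \cite{HPW}, $y_0\in L^2(\Omega)$, $y_B\in L^2(\Gamma_3\times(0,T))$ and $y_Q,y_\Omega\in C([0,T];L^2(\Omega))$. On the cross-section we assume:
\begin{itemize}
\item[(S)] any $z,z'\in\Gamma_S$ are joined in $\Gamma_S$ by a curve of length at most $C|z-z'|$, and $\partial\Gamma_S$ is contained in a curve of finite length.
\end{itemize}
This covers circles and closures of connected Lipschitz domains. The smooth sets of \cite{HPW} have finitely many components, each satisfying (S), and a path stays in one of them. Minimizers of $J_\lambda$ exist by \cite[Theorem~2.8]{HPW}, whose proof needs only the compactness of $\Gamma_S$.

Let $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $Y=L^2(\Gamma)$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $Y$. Fluxes and sources given on $\Gamma_i$ or on $(0,T)$ are extended by zero. Let $B^*\colon V\to Y$ be the trace and $B$ its adjoint. Define $D\colon V\to V^*$ by $(Du)(\xi)=\int_\Omega\nabla u\cdot\nabla\xi$, and put $A=D+hBB^*$ and $b=hy_B$. Then \eqref{state} reads $y'+Ay=B(g_\gamma+b)$. With $E(t)=\one_{t>0}e^{-tA}$, the response to a flux $f$ is $\sigma f=E*Bf$.

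Fix $\xi_0\in C_c^\infty(\Omega)$ with integral one. A solution $v$ of the heat equation satisfies
\begin{equation}\label{mean}
\|v\|_V\le C\big(\|\nabla v\|_H+|(v,\xi_0)_H|\big),\qquad \tfrac{\d}{\d t}(v,\xi_0)_H=-(\nabla v,\nabla\xi_0)_H,
\end{equation}
and therefore
\begin{equation}\label{poinc}
\|v\|_{L^2(0,T;V)}\le C\big(\|\nabla v\|_{L^2(Q)}+\|v(0)\|_H\big).
\end{equation}

For a signed measure $\nu$ on $\Gamma_S$ we set $g_\nu=\int g_z\d\nu(z)$. The map $\nu\mapsto g_\nu$ is injective, because $g_\nu$ extends analytically to $\R^2$ and the Fourier transform of a Gaussian has no zeros. The set $\cK=\{g_\nu;\ |\nu|(\Gamma_S)\le2\}$ is convex, symmetric and compact in $L^2(\Gamma_1)$.

We denote by $\hat f$ the unitary Fourier transform in time. If $f_k\colon(0,T)\to\cK$ tends weakly to zero in $L^2$, then $\hat f_k(\omega)$ tends weakly to zero within a fixed compact set. Hence
\begin{equation}\label{low}
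\int_{|\omega|\le\omega_0}\|\hat f_k\|^2\d\omega\to0\qquad\text{for every }\omega_0 .
\end{equation}

\subsection{\textbf{The state equation at high frequencies}}
Let $G_\omega=(i\omega+A)^{-1}$ and $N(\omega)=(G_\omega B)^*DG_\omega B$, so that $\langle N(\omega)f,f\rangle=\|\nabla G_\omega Bf\|_H^2$.

\begin{lemma}\label{symbol}
For $f\in Y$ and $\phi\in H$,
\begin{align}
\|G_\omega Bf\|_V+(1+|\omega|)^{1/2}\|G_\omega Bf\|_H&\le C(1+|\omega|)^{-1/4}\|f\|,\label{res1}\\
\|G_\omega\phi\|_V+(1+|\omega|)^{1/4}\|B^*G_\omega\phi\|&\le C(1+|\omega|)^{-1/2}\|\phi\|_H.\label{res2}
\end{align}
For $f\in L^2(\Gamma_1)$ we have $|2\omega|^{1/2}\langle N(\omega)f,f\rangle\to\|f\|^2$ as $|\omega|\to\infty$. Moreover,
\begin{equation}\label{high}
\varsigma(\omega_0):=\sup_{f\colon(0,T)\to\cK}\int_{|\omega|>\omega_0}\Big||2\omega|^{1/2}\langle N\hat f,\hat f\rangle-\|\hat f\|^2\Big|\d\omega\to0\quad\text{as }\omega_0\to\infty.
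\end{equation}
\end{lemma}

\begin{proof}
Testing $(i\omega+A)u=\psi$ with $\bar u$ gives $\|u\|_V^2+(1+|\omega|)\|u\|_H^2\le C|\psi(\bar u)|$. Together with the trace inequality $\|B^*u\|^2\le C\|u\|_H\|u\|_V$, this yields \eqref{res1} and \eqref{res2}.

In particular $|\omega|^{1/2}N(\omega)$ is bounded, so it suffices to prove the limit for $f\in C_c^\infty(\Gamma_1)$. Let $k^2=i\omega$ with $\operatorname{Re}k=|\omega/2|^{1/2}$. Put $u=k^{-1}f(x_1,x_2)e^{kx_3}\vartheta(x_3)$, where $\vartheta$ is a cut-off with small support that equals one near $0$. Then
\[
(i\omega+A)u=Bf+hk^{-1}Bf+\phi,\qquad\|\phi\|_H=O(|\omega|^{-3/4}).
\]
Thus $\|u-G_\omega Bf\|_V=O(|\omega|^{-3/4})$, while $\|\nabla u\|_H^2=|2\omega|^{-1/2}\|f\|^2+O(|\omega|^{-3/2})$.

The limit is uniform on bounded sets of a finite-dimensional subspace of $L^2(\Gamma_1)$. Since $\cK$ is compact, the projection onto a suitable such subspace changes all functions $f\colon(0,T)\to\cK$ by an arbitrarily small amount in $L^2$. This gives \eqref{high}.
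\end{proof}

\subsection{\textbf{The relaxed problem}}
A \emph{relaxed control} is a measurable family $(\nu_t)_{0<t<T}$ of probability measures on $\Gamma_S$. Its flux is $t\mapsto g_{\nu_t}$, and a path corresponds to $\nu_t=\delta_{\gamma(t)}$. Let $F_\tau(g)$ be the cost \eqref{cost} without its last term, for the state with flux $g$. It is a quadratic polynomial in $g$, and its quadratic part $\cQ_\tau$ satisfies
\begin{equation}\label{Qbounds}
\tfrac12\|\nabla\sigma f\|_{L^2(Q)}^2\le\cQ_\tau(f)\le\tfrac12\|\nabla\sigma f\|_{L^2(Q)}^2+C\|\sigma f\|_{L^2(Q)}^2 .
\end{equation}
By \eqref{poinc}, $F_\tau$ is strictly convex. The relaxed controls form a convex weakly-$*$ compact set. Hence for each $\tau$ there is exactly one optimal relaxed control $\bar\mu$. We call its flux $\bar g$ and its state $\bar y$, and add a superscript $\tau$ when needed. Since the states are bounded in $C([0,T];H)$, we have $|F_\tau-F_{\tau'}|\le C|\tau-\tau'|$ on relaxed fluxes. We may thus define
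\[
m_0=\min_{3r\le\tau\le T}F_\tau(\bar g^\tau),\qquad\cT=\{\tau;\ F_\tau(\bar g^\tau)=m_0\}.
\]

\begin{definition}
The adjoint state $p$ solves $-p'+Ap=D\bar y+\zeta$ and $p(T)=0$, where
\[
\zeta=\tfrac{\lambda_Q}r\one_{[\frac{\tau-r}2,\frac{\tau+r}2]}(\bar y-y_Q)+\tfrac{\lambda_\Omega}r\one_{[\tau-r,\tau]}(\bar y-y_\Omega).
\]
We set
\[
\Phi_t(z)=\langle B^*p(t),g_z\rangle,\qquad\Psi_t=\Phi_t-\min_{\Gamma_S}\Phi_t,\qquad Z_t=\{z\in\Gamma_S;\ \Psi_t(z)=0\}.
\]
\end{definition}

The function $\Phi_t$ is real analytic on $\R^2$ and tends to zero at infinity. It is constant only if $p(t)=0$ on $\Gamma_1$, and in all other cases $Z_t$ has zero area. The norm $M_t=\|\Phi_t\|_{C^2(\R^2)}$ belongs to $L^2(0,T)$.

\begin{proposition}
For a.e.\ $t$ we have $\supp\bar\mu_t\subset Z_t$. For every $\gamma\in\Uad$,
\begin{equation}\label{split}
\begin{gathered}
J_\lambda(\gamma,\tau)=F_\tau(\bar g)+\cA^\tau_\lambda(\gamma)+\cQ_\tau(g_\gamma-\bar g),\\
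\text{where}\quad\cA^\tau_\lambda(\gamma)=\int_0^T\Big(\frac\lambda2|\dot\gamma(t)|^2+\Psi_t(\gamma(t))\Big)\d t .
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
Integration by parts gives $F_\tau'(\bar g)(g_\nu-\bar g)=\int_0^T\!\int\Phi_t\d(\nu_t-\bar\mu_t)\d t$. This is non-negative for every relaxed control $\nu$, which proves the first claim. The second is then Taylor's formula.
\end{proof}

\section{\textbf{Time regularity for the relaxed problem}}\label{sec:reg}

We shall freeze $\Psi_t$ on intervals of length $\lambda^{1/3}$. For this we need \eqref{freeze} below, in which $O(s^{1/2})$ would not be enough.

\begin{theorem}\label{reg}
The maps $\tau\mapsto\bar g^\tau\in L^2(0,T;Y)$ and $\tau\mapsto\Psi^\tau\in L^2(0,T;C(\Gamma_S))$ are continuous, and
\begin{equation}\label{freeze}
\sup_\tau\int_0^{T-s}\|\Psi^\tau_{t+s}-\Psi^\tau_t\|_{C(\Gamma_S)}\d t=o(s^{1/2})\qquad\text{as }s\downarrow0 .
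\end{equation}
\end{theorem}

\begin{proof}
Write $\Delta_sf=f(\cdot+s)-f$, and let $\cN$ be the Fourier multiplier with symbol $N$. By \eqref{res1},
\begin{equation}\label{Nmod}
\|\Delta_s\cN f\|_{L^2}^2\le Cs\int_\R\min\{|s\omega|,|s\omega|^{-1}\}\|\hat f\|^2\d\omega .
\end{equation}
All constants below are independent of $\tau$.

\underline{First step}: We claim that on $(0,T)$
\begin{equation}\label{dec}
B^*p=\cN(\bar g+b)+q,\qquad\int_0^{T-s}\|\Delta_sq\|\d t\le Cs^{3/4}.
\end{equation}
With $\check E(t)=E(-t)$, we have $p=\check E*(D\one_{(0,T)}\bar y+\zeta)$ and
\[
\one_{(0,T)}\bar y=\sigma(\bar g+b)+E(\cdot)y_0-E(\cdot-T)\bar y(T).
\]
Hence $q=B^*\check E*\zeta+q_{y_0}-q_{\bar y(T)}(\cdot-T)$, where, with $t_\pm=\max\{\pm t,0\}$,
\[
q_\xi(t)=\int_0^\infty B^*e^{-(u+t_-)A}De^{-(u+t_+)A}\xi\d u .
\]
The term $B^*\check E*\zeta$ is bounded in $H^{3/4}(\R;Y)$ by \eqref{res2}. The spectral theorem and the trace inequality give, for $j=0,1$,
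\[
\|A^je^{-tA}\|_{H\to V}\le Ct^{-j-1/2},\qquad\|B^*A^je^{-tA}\|_{V^*\to Y}\le Ct^{-j-3/4}.
\]
It follows that $\|q_\xi^{(j)}(t)\|\le C|t|^{-j-1/4}\|\xi\|_H$, and so $\int_\R\|\Delta_sq_\xi\|\d t\le Cs^{3/4}\|\xi\|_H$. This proves \eqref{dec}.

\underline{Second step}: We control the high frequencies of $\bar g$. Since $\bar\mu_t$ is carried by the minimizers of $\Phi_t$,
\begin{equation}\label{mono}
\langle B^*\Delta_sp(t),\Delta_s\bar g(t)\rangle\le0\qquad\text{for a.e. }t\in(0,T-s).
\end{equation}
The function $\Delta_s\bar g$ is bounded, and outside $(0,T-s)$ it lives on a set of measure $2s$. Thus \eqref{Nmod}, \eqref{dec} and \eqref{mono} give $\int_\R\langle\cN\Delta_s(\bar g+b),\Delta_s\bar g\rangle\d t\le Cs^{3/4}$. As $N\ge0$, the Cauchy--Schwarz inequality yields
\[
\int_\R|e^{i\omega s}-1|^2\langle N\hat{\bar g},\hat{\bar g}\rangle\d\omega\le\int_\R|e^{i\omega s}-1|^2\langle N\hat b,\hat b\rangle\d\omega+Cs^{3/4}.
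\]
We multiply by $s^{-3/2}$ and integrate over $0<s<1/\omega_0$. With the bounded increasing function $\psi(x)=\int_0^x|e^{is}-1|^2s^{-3/2}\d s$, we obtain
\[
\psi(1)\int_{|\omega|>\omega_0}|\omega|^{1/2}\langle N\hat{\bar g},\hat{\bar g}\rangle\d\omega\le C\int_\R\psi(|\omega|/\omega_0)\|\hat b\|^2\d\omega+C\omega_0^{-1/4}.
\]
The right-hand side tends to zero as $\omega_0\to\infty$. By \eqref{high}, $\int_{|\omega|>\omega_0}\|\hat{\bar g}\|^2\d\omega\to0$ uniformly in $\tau$.

\underline{Third step}: Let $\tau_k\to\tau$. Lower semicontinuity and uniqueness imply $\bar g^{\tau_k}\rightharpoonup\bar g^\tau$. By \eqref{low} and the second step, the convergence is strong. Hence $\bar y$, $\zeta$, $p$ and $\Psi$ depend continuously on $\tau$. The functions $\bar g^\tau+b$ form a compact subset of $L^2$, on which the integral in \eqref{Nmod} tends to zero uniformly as $s\to0$. Now \eqref{freeze} follows from \eqref{dec}.
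\end{proof}

\section{\textbf{The cell problem}}\label{sec:cell}

In this section $\tau$ is fixed, and $t$ is a time with $M_t<\infty$ and $\supp\bar\mu_t\subset Z_t$.

\subsection{\textbf{The cost of a hop}}
We define a pseudometric on $\Gamma_S$ by
\[
d_t(z,z')=\inf\int\sqrt{2\Psi_t(w)}\,|\dot w|,
\]
where the infimum runs over Lipschitz curves $w$ in $\Gamma_S$ from $z$ to $z'$. By (S) and Taylor's formula,
\begin{equation}\label{dbound}
d_t(z,z')\le CM_t^{1/2}|z-z'|^\theta,\qquad
\theta=\begin{cases}1&\text{for }z\in\Gamma_S,\\3/2&\text{for }z\in Z_t,\\2&\text{for }z\in Z_t\setminus\partial\Gamma_S.\end{cases}
\end{equation}

\begin{lemma}\label{metric}
\begin{enumerate}[label=(\roman*)]
\item Two points of $Z_t$ have $d_t$-distance zero if and only if they lie in the same connected component of $Z_t$.
\item If continuous functions $\Psi^k\ge0$ converge uniformly to $\Psi_t$, then the associated pseudometrics satisfy $\sup(d_t-d^k)_+\to0$.
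\end{enumerate}
\end{lemma}

\begin{proof}
The case $\Psi_t\equiv0$ is trivial, so we may assume that $Z_t$ has zero area. Maximal $\varrho$-separated subsets of $Z_t\cap\partial\Gamma_S$ and of $Z_t\setminus\partial\Gamma_S$ then have $O(\varrho^{-1})$ and $o(\varrho^{-2})$ points, respectively. Let $O_i$ be the closed balls in $\Gamma_S$ of Euclidean radius $2\varrho$ around these points. They cover a neighborhood of $Z_t$. By \eqref{dbound}, the sum $s_\varrho$ of their $d_t$-diameters tends to zero with $\varrho$.

(i) Two points of a connected subset of $Z_t$ are linked by a chain of distinct overlapping sets $O_i$, so their distance is at most $s_\varrho$. If two points lie in different components, then $Z_t$ splits into two disjoint compact sets containing one point each. Every curve between the points crosses a collar of fixed width on which $\Psi_t$ has a positive lower bound.

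(ii) Follow a curve from $z$ to $z'$ until it meets some $O_i$, skip to its last visit of $O_i$, and continue with the remaining balls. The skips cost at most $s_\varrho$. On the retained arcs $\Psi_t\ge c_\varrho>0$, so that $\Psi_t\le(1+o(1))\Psi^k$ there. Hence $d_t\le(1+o(1))d^k+s_\varrho$ as $k\to\infty$, uniformly in $z,z'$.
\end{proof}

\subsection{\textbf{Stationary patterns}}
A \emph{pattern} is a relaxed control $(\nu_s)_{s\in\R}$ on the whole line. With the weak-$*$ topology of $L^1(\R;C(\Gamma_S))^*$, the patterns form a compact metrizable space $\cX$. Let $\cM$ be the compact set of translation invariant probability measures on $\cX$. We write $\E$ for the expectation under $\Pi\in\cM$ and $\nu_I$ for the average of $\nu_s$ over an interval $I$. For two probability measures we put $d_t(\nu,\nu')=\iint d_t\d\nu\d\nu'$, which again satisfies the triangle inequality.

\begin{definition}
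The \emph{hopping cost} of $\Pi\in\cM$ is
\[
\cH_t(\Pi)=\sup_{\delta\in2^{-\mathbb N}}\cH_t^\delta(\Pi),\qquad\cH_t^\delta(\Pi)=\delta^{-1}\,\E\,d_t(\nu_{(0,\delta)},\nu_{(\delta,2\delta)}).
\]
Let $S$ be the spectral measure of the stationary process $f(s)=g_{\nu_s}-\bar g(t)$, defined by $\int e^{i\omega s}\d S(\omega)=\E\int_0^1\langle f(u+s),f(u)\rangle\d u$. The \emph{thermal cost} of $\Pi$ is
\[
\cR_t(\Pi)=2^{-3/2}\int_\R|\omega|^{-1/2}\d S(\omega)\in[0,\infty].
\]
The \emph{cell problem} is
\begin{equation}\label{cell}
e(t)=\min_{\Pi\in\cM}\big(\cH_t(\Pi)+\cR_t(\Pi)\big).
\end{equation}
\end{definition}

For a random translate of a periodic step function, $\cH_t$ is the $d_t$-length of the jumps per unit time. We record three facts.

First, halving both intervals and using the triangle inequality and stationarity gives
\[
\delta\cH_t^\delta\le\tfrac14(1+2+2+3)\,\tfrac\delta2\,\cH_t^{\delta/2}=\delta\cH_t^{\delta/2}.
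\]
Thus $\cH_t^\delta$ increases to $\cH_t$ along dyadic $\delta\downarrow0$.

Second, we fix real even Schwartz functions $\varphi_j$ whose transforms $\tilde\varphi_j(\omega)=\int\varphi_j(s)e^{i\omega s}\d s$ satisfy $\tilde\varphi_j^2\uparrow2^{-3/2}|\omega|^{-1/2}$. Then
\[
\cR_t^j(\Pi):=\E\Big\|\int\varphi_j(s)f(s)\d s\Big\|^2=\int\tilde\varphi_j^2\d S\ \uparrow\ \cR_t(\Pi).
\]
Both $\cH_t^\delta$ and $\cR_t^j$ are continuous in $\Pi$ and measurable in $t$. Hence the minimum in \eqref{cell} is attained, $e$ is measurable, and minimizers can be selected measurably in $t$ \cite[Chapter~III]{CV}.

Third, if $\cR_t(\Pi)<\infty$, then $S(\{0\})=0$, so the long-time averages of $f$ tend to zero in mean square. By stationarity and the injectivity of $\nu\mapsto g_\nu$,
\begin{equation}\label{marg}
\E\,\nu_I=\bar\mu_t\qquad\text{for every bounded interval }I.
\end{equation}

\begin{proposition}\label{positive}
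We have $e(t)\le C(1+M_t^{1/2})$. Moreover, $e(t)=0$ if and only if $\bar\mu_t$ is carried by a single connected component of $Z_t$.
\end{proposition}

\begin{proof}
We visit $Z_t$ in the order of a space-filling curve, a device known from the traveling salesman problem \cite{St}. Choose $w\colon[0,1]\cup[2,3]\to\R^2$ such that $w|_{[0,1]}$ is $\frac12$-H\"older and covers $\Gamma_S$, while $w|_{[2,3]}$ is Lipschitz and covers $\partial\Gamma_S$. Lift each interior point of $\Gamma_S$ to its first preimage in $[0,1]$, and each boundary point to its first preimage in $[2,3]$. Let $\xi$ be the non-decreasing quantile function on $(0,1)$ of the lift of $\bar\mu_t$, and let $u=w\circ\xi$. Then $u$ has law $\bar\mu_t$.

Extend $u$ with period one, and extend $\xi$ by $\xi(s+1)=\xi(s)+4$. By \eqref{dbound},
\[
d_t(u(s),u(s'))\le CM_t^{1/2}\big(\xi(s')-\xi(s)\big)\qquad\text{for a.e. }s<s'.
\]
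A uniformly random translate of $u$ therefore has $\cH_t\le CM_t^{1/2}$. Its spectral measure is carried by $2\pi\mathbb Z\setminus\{0\}$, so $\cR_t\le C$.

Next, $\cR_t(\Pi)=0$ holds exactly when $\Pi$ is concentrated on the constant pattern $\bar\mu_t$. This pattern has zero hopping cost exactly when $d_t(\bar\mu_t,\bar\mu_t)=0$. We conclude by Lemma~\ref{metric}(i).
\end{proof}

\subsection{\textbf{The case of two spots}}
The following proof takes from \cite{GLL} the idea of writing the interaction as a superposition of exponential ones.

\begin{proposition}\label{two}
Let $\bar\mu_t=a\delta_{z_1}+(1-a)\delta_{z_0}$ with $0<a<1$ and $d:=d_t(z_0,z_1)>0$. Put
\begin{equation}\label{period}
\Theta=\frac{\|g_{z_1}-g_{z_0}\|^2}{2\pi^{5/2}}\sum_{k\ge1}\frac{\sin^2(\pi ka)}{k^{5/2}},\qquad L_t=\Big(\frac{4d}{\Theta}\Big)^{2/3}.
\end{equation}
Let $u_t$ be the $L_t$-periodic function equal to $z_1$ on $(0,aL_t)$ and to $z_0$ on $(aL_t,L_t)$. Then $e(t)=6d/L_t$, and the only minimizer of \eqref{cell} is the law of a uniformly random translate of $u_t$.
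\end{proposition}

\begin{proof}
Let $\Pi$ have finite cost. By \eqref{marg}, $\nu_s=X(s)\delta_{z_1}+(1-X(s))\delta_{z_0}$ with $0\le X\le1$. If $X_1,X_2$ are the averages of $X$ over $(0,\delta)$ and $(\delta,2\delta)$, then
\[
\delta\cH_t^\delta/d=\E[X_1(1-X_2)+X_2(1-X_1)].
\]
This dominates both $\E\min\{X_1,1-X_1\}$ and $\E|X_2-X_1|$. Note that $(X_2-X_1)/\delta$ is the derivative of a mollification of $X$. Letting $\delta\to0$, we find that $X$ takes only the values $0$ and $1$, and that its mean number of jumps per unit time is at most $\cH_t/d$. Call this number $2/L$.

Since $S(\{0\})=0$, almost surely $X$ is not constant, and by stationarity it has no first or last jump. Let $l_1$ and $l_0$ be the lengths of a typical interval on which $X=1$ and $X=0$, respectively, under the Palm distributions. Their means are $\E^0l_1=aL$ and $\E^0l_0=(1-a)L$.

Let $S_X$ be the spectral measure of $X-a$, which has mass $a(1-a)$, and let $\varkappa>0$. For every process $\phi$ that is jointly stationary with $X$,
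\[
\int\frac{\omega^2}{\varkappa^2+\omega^2}\d S_X\le\E\int_0^1\big((\phi-X)^2+\varkappa^{-2}\dot\phi^2\big)\d s,
\]
with equality for $\phi=\frac\varkappa2e^{-\varkappa|\cdot|}*X$. We choose $\phi$ equal to a constant $\phi_*$ at the jumps of $X$, and solving $\ddot\phi=\varkappa^2(\phi-X)$ between them. The right-hand side becomes
\begin{equation}\label{tanh}
\frac2{\varkappa L}\Big((1-\phi_*)^2\,\E^0\tanh\frac{\varkappa l_1}2+\phi_*^2\,\E^0\tanh\frac{\varkappa l_0}2\Big).
\end{equation}
For the periodic wave with the same $a$ and $L$, the optimal $\phi$ takes a single value in $(0,1)$ at all jumps, by reflection symmetry. We take this value as $\phi_*$. By Jensen's inequality, \eqref{tanh} is at most its value for the periodic wave, and strictly smaller unless $l_0$ and $l_1$ are deterministic.

Thus, for given $L$, the periodic wave is the unique minimizer of $\int\varkappa^2(\varkappa^2+\omega^2)^{-1}\d S_X$. Integrating against $\varkappa^{-3/2}\d\varkappa$, we see that it is also the unique minimizer of $\int|\omega|^{-1/2}\d S_X$. Its spectral measure is $\sum_{k\ne0}(\pi k)^{-2}\sin^2(\pi ka)\,\delta_{2\pi k/L}$. Consequently
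\[
\cH_t(\Pi)+\cR_t(\Pi)\ge2d/L+\Theta L^{1/2},
\]
with equality exactly for the periodic wave. The right-hand side is minimal at $L=L_t$.
\end{proof}

\section{\textbf{Lower and upper bounds for the cost}}\label{sec:bounds}

\subsection{\textbf{The lower bound}}
Let $\gamma_k\in\Uad$, extended to $\R$ by constants, and let $\eps_k\to0$. To each $t$ we associate the pattern $\nu^{k,t}=(\delta_{\gamma_k(t+\eps_ks)})_{s\in\R}$. Along a subsequence, there is a measurable family of probability measures $\Pi_t$ on $\cX$ such that
\begin{equation}\label{young}
\int_0^T\psi(t,\nu^{k,t})\d t\to\int_0^T\!\!\int_\cX\psi(t,\nu)\d\Pi_t(\nu)\d t\qquad\forall\psi\in L^1(0,T;C(\cX)).
\end{equation}
A fixed translation of the pattern shifts $t$ by $O(\eps_k)$, so $\Pi_t\in\cM$ for a.e.\ $t$; see \cite{AM}. We say that $(\gamma_k)$ \emph{generates $(\Pi_t)$ at scale $\eps_k$}.

\begin{proposition}\label{lower}
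Let $(\gamma_k)$ generate $(\Pi_t)$ at scale $\eps_k$, and let $\tau_k\to\tau$. Then
\begin{equation}\label{lowR}
\liminf_k\eps_k^{-1/2}\cQ_{\tau_k}(g_{\gamma_k}-\bar g^{\tau_k})\ge\int_0^T\cR_t(\Pi_t)\d t .
\end{equation}
If $\lambda_k=\eps_k^3$, then also
\begin{equation}\label{lowH}
\liminf_k\eps_k^{-1/2}\cA^{\tau_k}_{\lambda_k}(\gamma_k)\ge\int_0^T\cH_t(\Pi_t)\d t .
\end{equation}
\end{proposition}

\begin{proof}
In each case we may assume that the lower limit is a finite limit.

\underline{First step}: Put $f_k=g_{\gamma_k}-\bar g^{\tau_k}$, $v_k=\sigma f_k$ and $\cQ_k=\cQ_{\tau_k}(f_k)$. By \eqref{poinc} and \eqref{Qbounds}, $\|v_k\|^2_{L^2(0,T;V)}\le C\cQ_k\to0$, and so $f_k\rightharpoonup0$. Let $\chi\in C_c^\infty(0,T)$ with $0\le\chi\le1$. Since $\sigma(\chi f_k)=\chi v_k-E*(\chi'v_k)$, estimate \eqref{res2} gives
\[
\frac12\int_{|\omega|>\omega_0}\langle N\widehat{\chi f_k},\widehat{\chi f_k}\rangle\d\omega\le(1+C_\chi\omega_0^{-1/2})^2\cQ_k .
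\]
For fixed $j$, consider
\[
I_k=\int_\R\tilde\varphi_j(\eps_k\omega)^2\|\widehat{\chi f_k}\|^2\d\omega=\int_\R\Big\|\int\varphi_j(s)(\chi f_k)(t+\eps_ks)\d s\Big\|^2\d t .
\]
We have $\tilde\varphi_j(\eps_k\omega)^2|2\omega|^{1/2}\le\frac12\eps_k^{-1/2}$. Using \eqref{low} for $|\omega|\le\omega_0$ and \eqref{high} for $|\omega|>\omega_0$, we get
\[
I_k\le o(1)+C_j\,\varsigma(\omega_0)+(1+C_\chi\omega_0^{-1/2})^2\eps_k^{-1/2}\cQ_k .
\]
On the other hand, Theorem~\ref{reg} shows that $\bar g^{\tau_k}(\cdot+\eps_ks)\to\bar g^\tau$ in $L^2$ for every $s$. Hence \eqref{young} gives $I_k\to\int\chi^2\cR_t^j(\Pi_t)\d t$. Letting $\omega_0\to\infty$, $\chi\uparrow1$ and $j\to\infty$, in this order, proves \eqref{lowR}.

\underline{Second step}: Let $\Psi^k_t$ and $d^k_t$ correspond to $\tau_k$, and let $0<s<\delta<s'<2\delta$. For $0<t<T_k:=T-2\delta\eps_k$, Young's inequality and $\lambda_k^{1/2}=\eps_k^{3/2}$ give
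\[
\eps_k^{1/2}d^k_t\big(\gamma_k(t+\eps_ks),\gamma_k(t+\eps_ks')\big)\le\int_s^{s'}\Big(\frac{\lambda_k}2|\dot\gamma_k|^2+\Psi^k_t\circ\gamma_k\Big)(t+\eps_ku)\d u .
\]
We integrate in $t$ and replace $\Psi^k_t$ by $\Psi^k_{t+\eps_ku}$ on the right. By \eqref{freeze}, the error is $o(\eps_k^{1/2})$. We then average over $s$ and $s'$. As the mean of $s'-s$ is $\delta$,
\[
\delta^{-1}\int_0^{T_k}d^k_t\big(\nu^{k,t}_{(0,\delta)},\nu^{k,t}_{(\delta,2\delta)}\big)\d t\le\eps_k^{-1/2}\cA^{\tau_k}_{\lambda_k}(\gamma_k)+o(1).
\]
Along a subsequence, $\Psi^k_t\to\Psi_t$ uniformly for a.e.\ $t$. By Lemma~\ref{metric}(ii), \eqref{dbound} and dominated convergence, the inequality persists with $d_t$ in place of $d^k_t$. By \eqref{young}, its left-hand side then tends to $\int\cH_t^\delta(\Pi_t)\d t$. Letting $\delta\downarrow0$ proves \eqref{lowH}.
\end{proof}

\subsection{\textbf{The upper bound}}
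Patterns that are optimal at different times interact through the long-range form $\cQ_\tau$. We draw them independently, so that these interactions vanish in expectation, as is done for the uniform electron gas in \cite{LLS}.

By \eqref{Qbounds} and \eqref{res1}, for a suitable $C_0$ we have $\cQ_\tau(f)\le\cQ^+(f)\le C[f]^2$, where
\begin{align*}
\cQ^+(f)&=\int_\R\Big(\tfrac12\langle N\hat f,\hat f\rangle+C_0(1+|\omega|)^{-3/2}\|\hat f\|^2\Big)\d\omega,\\
[f]^2&=\int_\R|\omega|^{-1/2}\|\hat f\|^2\d\omega=\frac1{\sqrt{2\pi}}\iint\frac{\langle f(t),f(t')\rangle}{|t-t'|^{1/2}}\d t\d t'.
\end{align*}
We shall use the estimate
\begin{equation}\label{small}
[f]^2\le Cl^{1/2}\|f\|_{L^2}^2
\end{equation}
in two situations. It holds if $f$ vanishes outside a set of measure $l$, by Schur's test. It also holds if $f$ has mean zero on each interval of a partition of mesh $l$. In that case the primitive of $f$ has $L^2$-norm at most $l\|f\|_{L^2}$, and one splits the integral at $|\omega|=1/l$.

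Finally, the Fej\'er kernel $\mathsf F_l(\omega)=2\sin^2(l\omega/2)/(\pi l\omega^2)$ is at most $Cl/(1+l^2\omega^2)$. Hence
\begin{equation}\label{fejer}
(\mathsf F_l*|\cdot|^{-1/2})(\omega)\le C|\omega|^{-1/2},\qquad\lim_{l\to\infty}(\mathsf F_l*|\cdot|^{-1/2})(\omega)=|\omega|^{-1/2}\quad(\omega\ne0).
\end{equation}

\begin{proposition}\label{upper}
For every $\tau\in[3r,T]$,
\[
\limsup_{\lambda\to0}\lambda^{-1/6}\Big(\inf_{\gamma\in\Uad}J_\lambda(\gamma,\tau)-F_\tau(\bar g)\Big)\le\int_0^Te(t)\d t<\infty .
\]
\end{proposition}

\begin{proof}
The integral is finite by Proposition~\ref{positive}. Let $(\Pi_t)$ be a measurable family of minimizers of \eqref{cell}. Fix an integer $\ell\geq2$, a dyadic $\delta$ and $\theta\ge1$, and put $n=\ell/\delta$.

\underline{First step}: We construct a random step function. Divide $(0,T)$ into cells $I$ of equal length $\ell\eps$, where $\eps/\lambda^{1/3}\to1$. Independently for each cell, draw
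\begin{itemize}
\item a time $t_I$, uniformly in $I$;
\item a pattern $\nu$ with law $\Pi_{t_I}$;
\item conditionally independent points $z_1,\dots,z_n$, where $z_i$ has law $\nu_{((i-1)\delta,i\delta)}$.
\end{itemize}
Let $u=z_i$ on the $i$-th subinterval of $I$ of length $\delta\eps$. We write $\E_t$ for the expectation given $t_I=t$. By \eqref{marg}, under $\E_t$ each $z_i$ has law $\bar\mu_t$. In particular $z_i\in Z_t$ almost surely.

\underline{Second step}: We compute the thermal cost. Let $\bar g_I$ be the mean of $\bar g$ on $I$, and write on $I$
\[
g_u-\bar g=\big(g_u-\bar g(t_I)\big)+\big(\bar g(t_I)-\bar g_I\big)+\big(\bar g_I-\bar g\big)=:f_1+f_2+f_3 .
\]
For $i=1,2$, the functions $\one_If_i$ are centered and independent. The expectation of a quadratic form in $f_i$ is therefore the sum of the contributions of the cells. Since $\E\|f_2\|^2_{L^2}=\|f_3\|^2_{L^2}\to0$, the two cases of \eqref{small} give $\E[f_2]^2+[f_3]^2=o(\eps^{1/2})$.

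The function $\one_If_1$ is a translate of $\phi(\cdot/\eps)$, where $\phi=\sum_i(g_{z_i}-\bar g(t_I))\one_{((i-1)\delta,i\delta)}$. By Lemma~\ref{symbol} and dominated convergence, $\eps^{-3/2}\cQ^+(\phi(\cdot/\eps))$ converges boundedly to $2^{-3/2}[\phi]^2$. Summing over the cells, we obtain
\begin{equation}\label{upR}
\lim_{\lambda\to0}\lambda^{-1/6}\,\E\,\cQ^+(g_u-\bar g)=\frac{2^{-3/2}}\ell\int_0^T\E_t[\phi]^2\d t .
\end{equation}

\underline{Third step}: We insert the hops. Let $d_t^\theta(z,z')$ be the minimum of $\int_0^\theta(\frac12|\dot w|^2+\Psi_t(w))$ over curves in $\Gamma_S$ from $z$ to $z'$. If $z'\in Z_t$, waiting at $z'$ is free. Then $d_t^\theta(z,z')$ is non-increasing in $\theta$ and at most $C(1+M_t)$. It tends to $d_t(z,z')$ as $\theta\to\infty$, as one sees by running through an almost shortest curve with speed $\sqrt{2(\Psi_t+\eta)}$ for small $\eta>0$.

Suppose that $u$ jumps from $z$ to $z'$ at the beginning of a subinterval of $I$. During the following time $\theta\lambda^{1/2}$, which is less than $\delta\eps$ for small $\lambda$, we replace $u$ by a rescaled minimizer for $d_{t_I}^\theta(z,z')$. This defines $\gamma\in\Uad$. It differs from $u$ on a set of measure $O(\eps^{1/2})$, so \eqref{small} gives $[g_\gamma-g_u]^2=O(\eps^{3/4})$. The hops thus do not affect \eqref{upR}.

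With $\Psi$ frozen at $t_I$, each hop costs $\lambda^{1/2}d^\theta_{t_I}(z,z')$ and resting costs nothing. Freezing changes $\cA_\lambda^\tau(\gamma)$ by at most $\sum_I\int_I\|\Psi_t-\Psi_{t_I}\|_{C(\Gamma_S)}\d t$. By \eqref{freeze}, this has expectation $o(\eps^{1/2})$. Hence $\lambda^{-1/6}\cA^\tau_\lambda(\gamma)$ is bounded by a random variable with expectation at most
\begin{equation}\label{upH}
\frac1\ell\int_0^T\Big(C(1+M_t)+n\,\E_td_t^\theta(z_1,z_2)\Big)\d t+o(1).
\end{equation}
The first term accounts for the hops between cells. By \eqref{split}, the upper limit in the statement is at most the sum of the limits in \eqref{upR} and \eqref{upH}.

\underline{Fourth step}: We let $\theta\to\infty$, then $\delta\to0$, then $\ell\to\infty$. Since $\E_td_t(z_1,z_2)=\delta\cH_t^\delta(\Pi_t)$, the limit of \eqref{upH} as $\theta\to\infty$ is at most $C/\ell+\int\cH_t(\Pi_t)\d t$.

Let $f(s)=g_{\nu_s}-\bar g(t)$. Given $\nu$, the function $\phi$ is the piecewise average of $\one_{(0,\ell)}f$ plus $n$ independent centered terms. By \eqref{small}, these terms contribute at most $Cn\delta^{3/2}=C\ell\delta^{1/2}$ to $\E_t[\phi]^2$. As $\delta\to0$, we therefore have, boundedly in $t$,
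\[
\ell^{-1}\E_t[\phi]^2\to\ell^{-1}\E_t[\one_{(0,\ell)}f]^2=\int\mathsf F_\ell*|\cdot|^{-1/2}\d S_t,
\]
where $S_t$ is the spectral measure under $\Pi_t$. By \eqref{fejer} and dominated convergence, the right-hand side of \eqref{upR} tends to $\int\cR_t(\Pi_t)\d t$ as $\ell\to\infty$.
\end{proof}

\section{\textbf{The structure of optimal laser paths in additive manufacturing}}\label{sec:main}

We can now state the main result. We write $e^\tau$ for the value of the cell problem \eqref{cell} associated with $\tau$.

\begin{theorem}\label{main}
Under the standing assumptions,
\[
m(\lambda)=m_0+\Lambda\lambda^{1/6}+o(\lambda^{1/6}),\qquad\Lambda=\min_{\tau\in\cT}\int_0^Te^\tau(t)\d t<\infty .
\]
We have $\Lambda=0$ if and only if, for some $\tau\in\cT$, the measure $\bar\mu_t$ is carried by one component of $Z_t$ for a.e.\ $t$.

Let $(\gamma_k,\tau_k)$ minimize $J_{\lambda_k}$, where $\lambda_k\to0$. Pass to a subsequence such that $\tau_k\to\tau$ and $(\gamma_k)$ generates $(\Pi_t)$ at scale $\lambda_k^{1/3}$. Then the following holds.
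\begin{enumerate}[label=(\roman*)]
\item The time $\tau$ belongs to $\cT$ and attains the minimum defining $\Lambda$.
\item The relaxed controls $\delta_{\gamma_k}$ converge weakly-$*$ to $\bar\mu$, and $\dist(\gamma_k(t),Z_t)\to0$ in measure.
\item For a.e.\ $t$, $\Pi_t$ solves the cell problem \eqref{cell}.
\item $\lambda_k^{5/6}\int_0^T|\dot\gamma_k|^2\d t\to\Lambda/3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\Lambda$ at first as an infimum. Proposition~\ref{upper} gives $m(\lambda)\le m_0+(\Lambda+o(1))\lambda^{1/6}$. By \eqref{split},
\[
m(\lambda_k)-m_0=\big(F_{\tau_k}(\bar g^{\tau_k})-m_0\big)+\cA^{\tau_k}_{\lambda_k}(\gamma_k)+\cQ_{\tau_k}(g_{\gamma_k}-\bar g^{\tau_k}).
\]
All three terms are non-negative, so they tend to zero. This implies $\tau\in\cT$ and, with Theorem~\ref{reg}, assertion (ii). Proposition~\ref{lower} gives
\[
\liminf_k\frac{m(\lambda_k)-m_0}{\lambda_k^{1/6}}\ge\int_0^T\big(\cH_t(\Pi_t)+\cR_t(\Pi_t)\big)\d t\ge\int_0^Te^\tau(t)\d t\ge\Lambda .
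\]
Hence equality holds throughout, which proves the expansion, (i) and (iii). The criterion for $\Lambda=0$ follows from Proposition~\ref{positive}.

For every $\theta>0$ we have $m(\theta\lambda_k)\le m(\lambda_k)+(\theta-1)\frac{\lambda_k}2\int|\dot\gamma_k|^2$. We insert the expansion and let $\theta\to1$ from both sides to obtain (iv).
\end{proof}

For two spots, the optimal paths are determined up to a phase.

\begin{corollary}\label{periodic}
In the setting of Theorem~\ref{main}, let $\mathcal E$ be a measurable set of times at which $\bar\mu_t$ consists of two atoms in different components of $Z_t$. Let $u_t$ be the wave of period $L_t$ from Proposition~\ref{two}. Then, for every $n$,
\[
\int_{\mathcal E}\min_{s_0\in\R}\int_{-n}^n\big|\gamma_k(t+\lambda_k^{1/3}s)-u_t(s+s_0)\big|\d s\d t\to0 .
\]
\end{corollary}

\begin{proof}
Apply \eqref{young} to $\psi(t,\nu)=\one_{\mathcal E}(t)\min_{s_0}\int_{-n}^n\int|z-u_t(s+s_0)|\d\nu_s(z)\d s$, and use Theorem~\ref{main}(iii) and Proposition~\ref{two}.
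\end{proof}

If the relaxed beam is spread over a connected set, the laser can sweep this set without hopping, and a second exponent appears. We call the data \emph{axisymmetric} if $\Omega$, the $\Gamma_i$, $\Gamma_S$, $y_0$, $y_B$, $y_Q$ and $y_\Omega$ are invariant under rotations about the $x_3$-axis. By uniqueness, $\bar\mu_t$ and $\Phi_t$ are then invariant as well.

\begin{theorem}\label{sweep}
\begin{enumerate}[label=(\roman*)]
\item Suppose that there is no $\tau\in\cT$ for which $\bar\mu_t$ is a Dirac mass for a.e.\ $t$. Then $m(\lambda)-m_0\ge c\lambda^{1/5}$ for some $c>0$ and all small $\lambda$.
\item Let the data be axisymmetric, and let $\Gamma_S$ be the circle $|z|=\varrho$. Expand $g_{\varrho e^{i\theta}}=\sum_j\mathsf g_je^{ij\theta}$ and put
\[
\Theta_0=2^{-3/2}\sum_{j\ne0}|j|^{-1/2}\|\mathsf g_j\|^2,\qquad\varpi=\Big(\frac{\Theta_0}{2\varrho^2}\Big)^{2/5}.
\]
Then $m(\lambda)=m_0+\frac52T\varrho^2\varpi^2\lambda^{1/5}+o(\lambda^{1/5})$. The measures generated by optimal paths at scale $\lambda^{2/5}$ are concentrated on the uniform rotations with angular velocity $\pm\varpi$.
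\end{enumerate}
\end{theorem}

\begin{proof}
Let minimizers generate $(\Pi_t)$ at scale $\eps=\lambda^{2/5}$, along a sequence on which the treatment times converge. Put $\mathcal D(\nu)=\frac12\int_0^1|\dot u|^2$ if $\nu=\delta_u$ on $(0,1)$ with $u\in H^1$, and $\mathcal D(\nu)=\infty$ otherwise. This function is lower semicontinuous on $\cX$. Since $\lambda^{4/5}=\eps^2$, we infer from \eqref{split}, \eqref{young} and \eqref{lowR} that
\begin{equation}\label{lowS}
\liminf\lambda^{-1/5}(m(\lambda)-m_0)\ge\int_0^T\Big(\int\mathcal D\d\Pi_t+\cR_t(\Pi_t)\Big)\d t .
\end{equation}
If the integrand vanishes at $t$, then the constant pattern $\bar\mu_t$ is a path. This proves (i).

In case (ii), $\Psi_t=0$ on $\Gamma_S$, $\bar g(t)=\mathsf g_0$, and the $\mathsf g_j$ are mutually orthogonal. If the integrand in \eqref{lowS} is finite, the patterns are paths $\varrho e^{i\theta(s)}$. Let $v^2=\E\int_0^1\dot\theta^2$. Then $S=\sum_{j\ne0}\|\mathsf g_j\|^2S_j$, where the spectral measure $S_j$ of $e^{ij\theta}$ is a probability measure with second moment $j^2v^2$. By Jensen's inequality for $x\mapsto x^{-1/4}$, the integrand is at least
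\[
\tfrac12\varrho^2v^2+\Theta_0v^{-1/2}\ge\tfrac52\varrho^2\varpi^2 .
\]
As $\mathsf g_1\ne0$, equality forces $S_1$ to be carried by $\pm\varpi$. Then $e^{i\theta(s)}$ is a combination of $e^{\pm i\varpi s}$ of modulus one, that is, a uniform rotation.

For the upper bound, take $\gamma(t)=\varrho e^{i(\theta_0+\varpi t/\eps)}$ with $\theta_0$ uniformly distributed. The cross terms vanish in expectation, so
\[
\E\,\cQ^+(g_\gamma-\bar g)=\sum_{j\ne0}\cQ^+\big(\one_{(0,T)}e^{ij\varpi t/\eps}\mathsf g_j\big).
\]
By Lemma~\ref{symbol} and \eqref{fejer}, this equals $(T\Theta_0\varpi^{-1/2}+o(1))\eps^{1/2}$. Adding the speed penalty $\frac12T\varrho^2\varpi^2\lambda^{1/5}$ completes the proof.
\end{proof}

\section{\textbf{Data for which the laser has to hop}}\label{sec:occ}

In this section we assume $\partial_ty_B\in L^2(\Gamma_3\times(0,T))$, as is done for the second-order theory in \cite{HPW}. We work on the interval $I_0=(r/4,3r/4)$. Note that $\zeta=0$ on $(0,r)$ for every admissible $\tau$.

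\begin{lemma}\label{cacc}
There is a constant $C$, independent of $R$, $\Gamma_S$ and $\tau\in\cT$, such that
\[
\|\bar y\|_{H^1(I_0;V)}^2+\|p\|_{H^1(I_0;V)}^2\le C(1+m_0).
\]
\end{lemma}

\begin{proof}
Put $\mathsf m=(1+m_0)^{1/2}$. By \eqref{poinc} and the adjoint equation, $\bar y$ and $p$ are bounded by $C\mathsf m$ in $L^2(0,T;V)$, and so is $p'$ in $L^2(0,T;V^*)$. Let $\chi\in C_c^\infty(0,r)$ equal one on $I_0$. Denote by $y_s,p_s,g_s,b_s$ the difference quotients in time of $\bar y,p,\bar g,b$ with a small step $s$, and let $X=\|\chi\nabla y_s\|_{L^2(Q)}$.

We use \eqref{mean} for $y_s$, and the energy estimate for $-(\chi p_s)'+A(\chi p_s)=\chi Dy_s-\chi'p_s$. They give
\[
\|\chi y_s\|_{L^2(0,T;V)}+\|\chi p_s\|_{L^2(0,T;V)}\le C(X+\mathsf m).
\]
On the support of $\chi$ we have $\frac{\d}{\d t}(y_s,p_s)_H=\langle g_s+b_s,B^*p_s\rangle-\|\nabla y_s\|_H^2$. Multiplying by $\chi^2$ and using \eqref{mono}, we find
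\[
X^2\le\int_0^T\Big(\chi^2\langle b_s,B^*p_s\rangle+2\chi\chi'(y_s,p_s)_H\Big)\d t\le C\mathsf m(X+\mathsf m).
\]
Hence $X\le C\mathsf m$, and we let $s\to0$.
\end{proof}

\subsection{\textbf{Narrow beams}}
A narrow beam is always split, but it does not fill an area.

\begin{theorem}\label{narrow}
Let $\Gamma_S$ have non-empty interior, and fix all data except $R$. There is $c>0$ such that for every $n$, all sufficiently small $R$ and all $\tau\in\cT$, the following holds on a set of times of measure at least $c$: the set $Z_t$ has zero area, and $\bar\mu_t$ is not carried by any curve of length at most $n$.

In particular, Theorem~\ref{sweep}(i) applies for all small $R$. If the data are axisymmetric, then $\Lambda>0$ for all small $R$.
\end{theorem}

\begin{proof}
The flux of the uniform distribution on $\Gamma_S$ is at most $\alpha P/|\Gamma_S|$. So $m_0$, and with it the bound of Lemma~\ref{cacc}, is uniform in $R$. The state equation then gives $\int_{I_0}\|B\bar g\|^2_{V^*}\d t\le C$.

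\underline{First step}: Let a probability measure $\nu$ on $\Gamma_S$ be carried by a curve $w$ of length at most $n$. Put
\[
\xi(x)=\min\{\log_+(1/\dist(x,w)),\ \log(1/R)\}.
\]
For $\varrho\le1$, the $\varrho$-neighborhood of $w$ in $\R^3$ has volume at most $C(1+n)\varrho^2$. Hence $\|\xi\|_V^2\le C(1+n)\log(1/R)$, whereas $\langle g_\nu,B^*\xi\rangle\ge C^{-1}\log(1/R)$. It follows that
\[
\|Bg_\nu\|^2_{V^*}\ge\frac{\log(1/R)}{C(1+n)}.
\]
The times in $I_0$ at which $\bar\mu_t$ is such a measure thus lie in a set of measure at most $C(1+n)/\log(1/R)$.

\underline{Second step}: We show that the measure of $\{t\in I_0;\ p(t)|_{\Gamma_1}\ne0\}$ is bounded below for small $R$. Otherwise it tends to zero along a sequence $R\to0$. We obtain weak limits $y,p\in H^1(I_0;V)$ and a relaxed control $\mu$ such that, on $I_0$,
\[
y'+Ay=\alpha P\mu_t+Bb,\qquad-p'+Ap=Dy,\qquad p|_{\Gamma_1}=0 .
\]
The first equation is tested with smooth functions. On a small ball $O\subset\R^3$ around a point of $\Gamma_1$, define
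\[
u(x',x_3)=\begin{cases}y(x',x_3)&\text{for }x_3<0,\\(y-2p)(x',-x_3)&\text{for }x_3>0.\end{cases}
\]
Then $u\in H^1(I_0;H^1(O))$, and we claim that
\begin{equation}\label{fb}
-\operatorname{sgn}(x_3)\,\partial_tu-\Delta u=0\qquad\text{in }O\times I_0 .
\end{equation}
For test functions that are even in $x_3$, the weak form of \eqref{fb} is the adjoint equation multiplied by $-2$. Odd test functions vanish on $\Gamma_1$, and for them the weak form is twice the sum of the state and adjoint equations.

Testing \eqref{fb} with $\vartheta^2u$, where $0\le\vartheta\le1$ is a cut-off in space and time, gives
\[
\iint\vartheta^2|\nabla u|^2\le C\iint(|\nabla\vartheta|^2+|\partial_t\vartheta|)u^2 .
\]
After mollification in $x'$, the same estimate applies to all $x'$-derivatives of $u$. We iterate it on $k+1$ nested cylinders. On any fixed interior cylinder, the $x'$-derivatives of order $k$ of $u$ and $\nabla u$ are then bounded in $L^2$ by $(C(k+1))^{k+1}$.

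Let $0\le\chi\in C_c^\infty(I_0)$ have integral one, and let $\nu=\int\chi\mu_t\d t$. By the state equation, the derivatives of order $k$ of $\nu$ obey bounds of the same form, locally in $H^{-1/2}(\Gamma_1)$. So $\nu$ has a real analytic density on the open set $\Gamma_1$. Having compact support, this density vanishes. This contradicts $\nu(\Gamma_S)=1$.

\underline{Third step}: The two steps prove the first assertion. For axisymmetric data, the components of a set $Z_t$ of zero area are circles or the origin. We take $n=2\pi\max_{\Gamma_S}|z|$ and apply Theorem~\ref{main}.
\end{proof}

\begin{remark}
Consider a sequence of faster and faster raster scans whose limiting relaxed control $\nu_t$ is absolutely continuous for a.e.\ $t$. Under the assumptions of Theorem~\ref{narrow}, for $\tau\in\cT$ and small $R$, their limiting cost is at least $m_0+\int_0^T\!\int\Psi_t\d\nu_t\d t>m_0$ by \eqref{split}. Such scans are therefore not optimal even to leading order.
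\end{remark}

\subsection{\textbf{Small parts}}
Hopping does not rely on symmetry.

\begin{theorem}\label{smallpart}
Let $0\in\Gamma_1$, $\Gamma_S=\eta K$ and $R=\eta R_0$, where $K$ is the closure of a bounded connected Lipschitz domain. Fix all data except $\eta$.
\begin{enumerate}[label=(\roman*)]
\item If $K$ is a polygon, or if $\partial K$ contains no analytic arc, then $\Lambda>0$ for all small $\eta$.
\item Let $K$ be a solid ellipse other than a disk, and let $R_0$ be large. For all small $\eta$ and all $\tau\in\cT$, the set $Z_t=\supp\bar\mu_t$ consists of exactly two points on a set of times of measure at least $r/4$. Thus $\Lambda>0$, and Corollary~\ref{periodic} applies on this set.
\end{enumerate}
\end{theorem}

\begin{proof}
\underline{First step}: The trace embedding $V\hookrightarrow L^4(\Gamma)$ gives $\|Bg_z\|_{V^*}\le C\eta^{-1/2}$, so $m_0\le C/\eta$. By Lemma~\ref{cacc}, there is a set $I_\eta\subset I_0$ of measure at least $r/4$ on which $\bar y,p,\bar y',p'$ are bounded by $C\eta^{-1/2}$ in $V$. We may assume that both equations, and the inclusion $\supp\bar\mu_t\subset Z_t$, hold at every $t\in I_\eta$.

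Take any sequence $\eta\to0$, with $\tau\in\cT$ and $t\in I_\eta$ depending on $\eta$. It suffices to show that the asserted property of $\bar\mu_t$ and $Z_t$ holds eventually along a subsequence. The functions $\eta\bar y(\eta\,\cdot,t)$ and $\eta p(\eta\,\cdot,t)$ are bounded in $L^6$, their gradients in $L^2$ and their traces in $L^4$. Let $y^*,p^*$ be weak limits on the lower half-space, and let $\mu^*$ be a weak limit of the rescaled measures $\bar\mu_t$ on $K$.

We test both equations with $\xi(\cdot/\eta)$, where $\xi\in C_c^\infty(\R^3)$. The terms with a time derivative or with the factor $h$ tend to zero. Thus
\[
\int\nabla p^*\cdot\nabla\xi=\int\nabla y^*\cdot\nabla\xi=\int_{\R^2}g^*_{\mu^*}\,\xi,
\]
where $g^*$ is the beam of radius $R_0$. Hence $p^*=(2\pi|\cdot|)^{-1}*g^*_{\mu^*}$, and
\[
\eta\Phi_t(\eta\,\cdot)\to\Phi^*:=\mathsf k*\mu^*\quad\text{in }C^2_{\mathrm{loc}}(\R^2),\qquad\mathsf k=g_0^**\frac1{2\pi|\cdot|}*g_0^* .
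\]
The measure $\mu^*$ is carried by the minimizers of $\Phi^*$ on $K$. The kernel $\mathsf k$ is a mixture of centered Gaussians, because $1/|x|$ is one. It is therefore a positive smooth function of $|z|^2$ with negative derivative.

\underline{Second step}: We prove (i). The measure $\mu^*$ is not a Dirac mass, since $\Phi^*$ would then have a strict maximum at its atom. Let $z^*\in\supp\mu^*$ be farthest from some $z'\in\supp\mu^*$. Then $(z^*-z)\cdot(z^*-z')>0$ for all $z\in\supp\mu^*\setminus\{z^*\}$, and so $\nabla\Phi^*(z^*)\cdot(z^*-z')<0$.

For small $\eta$, it follows that $\bar\mu_t$ is not a Dirac mass, and that there is $z\in\supp\bar\mu_t$ with $\Phi_t(z)>0$ and $\nabla\Phi_t(z)\ne0$. Near $z$, the set $Z_t$ lies in $\partial\Gamma_S$ and in a regular analytic level curve of $\Phi_t$. It contains no arc there. This is clear if $\partial K$ has no analytic arc. For a polygon, $\Phi_t$ would otherwise be a positive constant on a whole line, although it tends to zero at infinity. Hence $\{z\}$ is a component of $Z_t$, and $e(t)>0$ by Proposition~\ref{positive}.

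\underline{Third step}: We prove (ii). Let $o$ be the center of $K$ and $a$ the length of its major semi-axis. As $R_0\to\infty$, the function $R_0^3(\mathsf k-\mathsf k(0))$ converges in $C^2_{\mathrm{loc}}$ to a negative multiple of $|z|^2$. Let $\mu^\infty$ be a limit of measures $\mu^*$, and let $\bar z$ be its barycenter. Up to a positive factor and an additive constant, $\Phi^*$ converges to $-|z-\bar z|^2$. So $\mu^\infty$ is carried by the points of $K$ farthest from $\bar z$, and
\[
a^2\le\max_K|z-\bar z|^2=\int|z-\bar z|^2\d\mu^\infty\le a^2-|\bar z-o|^2 .
\]
Thus $\bar z=o$, and $\mu^\infty$ gives mass $\frac12$ to each end of the major axis. At these two points, $-|z-o|^2$ has non-zero gradient and positive second derivative along $\partial K$. Any $C^2$-close function has at most one minimizer on $K$ near each of them, and none elsewhere. For large $R_0$ and then small $\eta$, the rescaled measure $\bar\mu_t$ charges both neighborhoods, which proves the claim.
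\end{proof}

\section{\textbf{Appendix}}

We have solved the cell problem explicitly only for two spots. With three or more spots, it also contains the choice of the order of the visits, and we do not know whether it always has a periodic minimizer.

We also do not know whether $\Lambda>0$ for all narrow beams on an arbitrary cross-section with non-empty interior. By Theorem~\ref{narrow}, a counterexample would require a single component of $Z_t$, of zero area and not contained in a curve of bounded length, to carry the whole beam. When $\Lambda=0$ and the relaxed beam is split, our results place $m(\lambda)-m_0$ between $c\lambda^{1/5}$ and $o(\lambda^{1/6})$. Apart from the circle of Theorem~\ref{sweep}(ii), its exact order is open.

\end{document}
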